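\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}

\title{Convergence and divergence of the stochastic gradient boosting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

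\begin{document}
\maketitle

\begin{abstract}
The Stochastic Gradient Boosting (SGB) algorithm of Friedman fits each base learner to a fixed fraction $p$ of the training examples, drawn without replacement. For $p=1$ it is known to minimize the training loss. For $p<1$ the same subsample selects the learner and determines its values, so the update is biased and the theory of stochastic gradient methods does not apply. In this paper, we determine the fractions for which the SGB algorithm converges on every data set. With regression trees there is no such fraction below one. For every $p\in(0,1)$ we give a noiseless linear data set on which boosting stumps makes the expected training loss grow exponentially, for every constant shrinkage up to $0.01$. Decreasing the shrinkage over time does not restore convergence. With $\pm1$-valued base learners there is exactly one such fraction below one, namely $p=1/2$. To prove convergence at this fraction we view the base fit as hard thresholding and derive a stochastic descent property by pairing each subsample with its complement. It follows that the loss converges to its infimum with probability one, with no weak learning or gradient growth assumption. The same property gives a small modification of the half-sampled tree fit that converges on every data set.
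\end{abstract}

\section{Introduction}

Boosting addresses the optimization problem
\begin{equation}
(\text{P}):\quad
\begin{array}{l}
\min f(\bF):=\frac1N\sum_{i=1}^N \ell_i(F_i)\\[2pt]
\text{s.t. } \bF\in\mathcal L:=\mathcal T_1+\dots+\mathcal T_n,
\end{array}
\end{equation}
where $\bF\in\R^N$ lists the predictions on $N$ training examples and $\ell_i$ is the loss on example $i$. Each subspace $\mathcal T_j\subseteq\R^N$ holds the predictions of one base learner, such as a tree with fixed splits and free leaf values. We write $f^*$ for the infimum in Problem (P).

The gradient boosting algorithm \cite{friedman2001} repeatedly fits a base learner to the negative gradient of the loss. The Stochastic Gradient Boosting (SGB) algorithm \cite{friedman2002}, outlined in Algorithm \ref{alg:sgb}, computes this fit on a random subsample. Subsampling is a standard option of boosting libraries, and half-sampling is the default of the \texttt{gbm} package \cite{ridgeway}. Nevertheless, to our knowledge it has remained open whether the SGB algorithm solves Problem (P) when the shrinkage is small. The obstacle is selection bias: the chosen learner is the one that looks best on the subsample, and its values are then estimated on that subsample.

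We approach this question through an idea of Damadi and Shen \cite{damadi}, who study mini-batch iterative hard thresholding with a fixed batch size. They start from a deterministic descent inequality for the Hard Thresholding (HT) operator, average it over a batch drawn without replacement, and conclude with a supermartingale argument. A boosting step is also a projection onto a union of subspaces, so the same plan is available. Their averaging step uses a variance identity, a gradient growth condition, and a lower bound on the batch size. The variance identity concerns fixed vectors, so it does not control a subspace selected from the batch. We replace this step by an inequality for a batch and its complement, which needs no growth condition. For our negative results we reverse the plan and construct a submartingale.

\subsection*{Summary of Contributions}
\begin{itemize}
\item We prove a descent property of the HT operator under half-sampling. It holds for every data set and every finite union of subspaces (Theorem \ref{thm:descent}).
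\item We deduce that the SGB algorithm with $\pm1$-valued learners and $p=1/2$ drives every smooth convex nonnegative loss to its infimum with probability one. The same holds for regression trees if examples are sampled by fair coins and the residuals of omitted examples are set to zero (Theorem \ref{thm:convergence}).
\item We show that the original algorithm with regression stumps can diverge for every $p\in(0,1)$, even though $f^*=0$ (Theorem \ref{thm:stumps}).
\item We show that with $\pm1$-valued learners it can diverge for every $p\notin\{1/2,1\}$, which completes the characterization (Theorem \ref{thm:classifiers} and Corollary \ref{cor:all}).
\end{itemize}

\begin{algorithm}[t]
\caption{Stochastic gradient boosting}
\label{alg:sgb}
\begin{algorithmic}[1]
\REQUIRE $\bF^0=\mathbf 0$, deterministic shrinkages $\nu_t>0$, and $p\in(0,1]$ with $b:=\lfloor pN\rfloor\ge1$.
\FOR{$t=0,1,\dots$}
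\STATE Draw $B^t$ uniformly among the subsets of $\{1,\dots,N\}$ of size $b$, independently of the past.
\STATE Compute the residuals $r_i^t=-\ell_i'(F_i^t)$.
\STATE Choose $J_t$ and $\bh^t\in\mathcal T_{J_t}$ that jointly minimize $\sum_{i\in B^t}(r^t_i-h^t_i)^2$.
\STATE $\bF^{t+1}=\bF^t+\nu_t\bh^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the squared loss $\ell_i(F_i)=\frac12(y_i-F_i)^2$, the line search of \cite{friedman2002} leaves the least squares fit unchanged. Our counterexamples use this loss, so they apply to the algorithm with its line search. For other losses we analyze the version without it.

\section{Related work}

Convergence of boosting on the full sample is well understood \cite{zhangyu,telgarsky,freund}. The Randomized Gradient Boosting Machine (RGBM) \cite{lu} samples base learners but evaluates each of them on all examples, so every step is a descent direction. The small-shrinkage limit of boosting with subsampled examples is derived in \cite{dombry} for base learners that are linear in the residuals, which excludes selecting a tree from the residuals. The Boulevard algorithm \cite{boulevard} averages the trees, and its analysis isolates the tree structure from the leaf values. The Stochastic Gradient Langevin Boosting (SGLB) algorithm \cite{sglb} obtains guarantees by injecting noise and shrinking the model. Non-uniform sampling is studied in \cite{mvs,zhoujin}, and \cite{zhoujin} gives a linear rate for a Newton-type method with the logistic loss and gradient-proportional sampling. These results do not decide the behavior of Algorithm \ref{alg:sgb} on arbitrary data.

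The closest negative results concern compressed gradients. Sign descent can fail with single-example gradients \cite{karimireddy}, and averaging the Top-1 compressed gradients of three quadratics can diverge exponentially \cite{beznosikov}. Large-batch conditions and a failure example for mini-batch steepest descent appear in \cite{litangzou}. Our examples use actual boosting learners and allow the batch to be an arbitrarily large fraction of the data.

On the positive side, symmetric noise is known to make sign descent and clipping reliable \cite{bernstein,chenwuhong}, where the symmetry is an assumption on the gradients. The symmetry of random half-samples is classical \cite{hartigan}, and complementary pairs are used in stability selection \cite{shah}. Our descent property combines these ideas with the plan of \cite{damadi}. We know of no earlier divergence result for Algorithm \ref{alg:sgb} with small shrinkage, nor of a result that singles out $p=1/2$ for its convergence.

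\section{Definitions}

The Euclidean and spectral norms are denoted by $\|\cdot\|$. The vector $\br_B$ agrees with $\br$ on $B$ and is zero elsewhere, $\one_T$ is the indicator vector of $T$, and $\mathbf e_j$ is a standard basis vector. The orthogonal projections onto $\mathcal T_j$ and $\mathcal L$ are $\bP_j$ and $\bP$. We write $\E_t$ for expectation given everything before $B^t$ is drawn. Examples in $B^t$ are called in-bag.

\begin{definition}[Admissible loss]
A loss is admissible if each $\ell_i$ is nonnegative and convex, with an $L$-Lipschitz derivative.
\end{definition}
The squared and logistic losses are admissible. The infimum $f^*$ need not be attained.

\begin{definition}[Base learners]
A classifier is a subspace $\mathrm{span}\{\bm\phi_j\}$ with $\bm\phi_j\in\{\pm1\}^N$. A regression stump is a subspace $\mathrm{span}\{\one,\one_{T_j}\}$, where $T_j$ and its complement are the two leaves. If a leaf has no in-bag example, the fitted stump is the constant in-bag mean.
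\end{definition}

\begin{definition}[The HT operator]
For $\mathbf u\in\R^N$, let $H(\mathbf u)$ be the set of points of $\bigcup_j\mathcal T_j$ nearest to $\mathbf u$. Equivalently, $H(\mathbf u)=\{\bP_J\mathbf u: J\in\arg\max_j\|\bP_j\mathbf u\|\}$.
\end{definition}

\begin{claim}\label{claim:ht}
With classifiers, Algorithm \ref{alg:sgb} chooses $J\in\arg\max_j|\langle\br_B,\bm\phi_j\rangle|$ and $\bh=\frac1b\langle\br_B,\bm\phi_J\rangle\bm\phi_J$. Hence $\bh\in H(\frac Nb\br_B)$.
\end{claim}

\begin{definition}[Half-sampling schemes]\label{def:schemes}
Scheme (A) is Algorithm \ref{alg:sgb} with classifiers, even $N$, $p=1/2$, and ties for $J_t$ broken uniformly at random. Scheme (B) allows arbitrary subspaces and arbitrary tie-breaking. It puts each example in $B^t$ independently with probability $1/2$ and replaces the fit by $\bh^t\in H(2\br^t_{B^t})$.
\end{definition}
In both schemes $\bh=2\bP_J\br_B$ with $J\in\arg\max_j\|\bP_j\br_B\|$, and $B$ has the same law as its complement $B^c$. For trees, Scheme (B) divides the in-bag sum of each leaf by half of its full size instead of by its in-bag size.

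\section{Results}

The first subsection collects properties of a single subsample. The second uses them to prove convergence under half-sampling, and the last two establish divergence. All proofs are in the Appendix.

\subsection{Stochastic results for a subsample}

We begin with three standard facts. The first is the variance identity that appears as Theorem 1 of \cite{damadi}, and the second is due to Hoeffding \cite{hoeffding}.

\begin{lemma}\label{lem:sampling}
Let $B$ be a uniform subset of $\{1,\dots,N\}$ of size $b$, where $1\le b<N$. Let $\bar\bg$ be the mean of fixed vectors $\bg^{(1)},\dots,\bg^{(N)}$, and let $\bar\bg_B$ be their mean over $B$.
\begin{enumerate}
\item[(i)] $\E\|\bar\bg_B-\bar\bg\|^2=\frac{N-b}{bN(N-1)}\sum_i\|\bg^{(i)}-\bar\bg\|^2\le\frac1{bN}\sum_i\|\bg^{(i)}\|^2$.
\item[(ii)] For scalars in an interval of length $D$, $\Prob(|\bar g_B-\bar g|\ge s)\le2e^{-2bs^2/D^2}$ for all $s>0$.
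\item[(iii)] The probability of any event is at most $N+1$ times its probability when each example is included independently with probability $b/N$.
\end{enumerate}
\end{lemma}

The next lemma is deterministic. The fit on one subsample may point uphill, but the sum of the fits on two complementary subsamples cannot.

\begin{lemma}\label{lem:pair}
For any $\br$ and $B$, let $J\in\arg\max_j\|\bP_j\br_B\|$ and $J'\in\arg\max_j\|\bP_j\br_{B^c}\|$. Then
\begin{equation}
\langle\br,2\bP_J\br_B\rangle+\langle\br,2\bP_{J'}\br_{B^c}\rangle\ge\|\bP_J\br\|^2+\|\bP_{J'}\br\|^2 .
\end{equation}
\end{lemma}

\begin{corollary}\label{cor:pair}
In both half-sampling schemes, $\E_t\langle\br^t,\bh^t\rangle\ge\E_t\|\bP_{J_t}\br^t\|^2$.
\end{corollary}
The right-hand side is the first-order progress obtained by refitting the selected learner on the full sample. Thus, under half-sampling, the bias in the fitted values never reduces the expected first-order progress.

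\subsection{Convergence results for half-sampling}

Combining Corollary \ref{cor:pair} with smoothness gives the stochastic descent property.

\begin{theorem}\label{thm:descent}
For an admissible loss, both half-sampling schemes satisfy
\begin{equation}\label{eq:descent}
\E_tf(\bF^{t+1})\le(1+2L^2\nu_t^2)f(\bF^t)-\frac{\nu_t}{N}\,\E_t\|\bP_{J_t}\br^t\|^2 .
\end{equation}
Consequently, for every $T$,
\begin{equation}\label{eq:stable}
\E f(\bF^T)+\sum_{t<T}\frac{\nu_t}{N}\,\E\|\bP_{J_t}\br^t\|^2\le\exp\Big(2L^2\sum_{t<T}\nu_t^2\Big)f(\mathbf 0).
\end{equation}
\end{theorem}

Inequality (\ref{eq:descent}) involves only the selected learner. To reach the optimum, a useful learner must have some chance of being selected.

\begin{lemma}\label{lem:explore}
In both half-sampling schemes,
\[
\E_t\|\bP_{J_t}\br^t\|^2\ge\frac{2^{-N}}{n}\max_j\|\bP_j\br^t\|^2\ge\mu\|\bP\br^t\|^2,
\]
where $\mu\in(0,1]$ depends only on $N$ and the subspaces.
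\end{lemma}

\begin{theorem}\label{thm:convergence}
Consider either half-sampling scheme on any data set.
\begin{enumerate}
\item[(i)] If the loss is admissible, $\sum_t\nu_t=\infty$, and $\sum_t\nu_t^2<\infty$, then $f(\bF^t)\to f^*$ with probability one.
\item[(ii)] For the squared loss and a constant shrinkage $\nu\le\mu/2$,
\[
\E f(\bF^t)-f^*\le(1-\mu\nu)^t\big(f(\mathbf 0)-f^*\big)+2\nu f^*/\mu .
\]
In particular, convergence is linear when $f^*=0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:slow}
The exponential factor in Lemma \ref{lem:explore} cannot be made polynomial. Let $N=4k-2$ and $\br=\one$. Let $\bm\phi_0$ equal $(1,1,-1)$ on each of $k$ disjoint triples and $-1$ elsewhere, and obtain $\bm\phi_j$ by negating $\bm\phi_0$ on triple $j$. Only $\bm\phi_0$ correlates with $\br$. Write $S$ for its in-bag sum and $s_j$ for the part of $S$ from triple $j$. Selecting $\bm\phi_0$ requires $|S|\ge|S-2s_j|$, that is, $s_jS\ge s_j^2$, for all $j$. Then no two $s_j$ have opposite signs. By Lemma \ref{lem:sampling}(iii), this has probability at most $2(N+1)(7/8)^k$.
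\end{remark}

\subsection{Divergence results for regression stumps}

Both counterexamples use the following stochastic ascent property. In it, $\alpha_t$ measures the residual along a fixed ray, and $\bd_t$ measures the deviation from that ray.

\begin{lemma}\label{lem:ascent}
Let $0<c\le K$. Consider an adapted process with $\alpha_0=1$, $\bd_0=\mathbf 0$, $\alpha_{t+1}=\alpha_t+\nu_tu_t$, and $\bd_{t+1}=\bd_t+\nu_t\bv_t$. Suppose that whenever $\alpha_t>0$ and $\|\bd_t\|\le\alpha_t$,
\begin{equation}\label{eq:cone}
|u_t|,\ \|\bv_t\|\le K\alpha_t,\qquad \E_tu_t\ge c\alpha_t,\qquad \E_t\langle\bd_t,\bv_t\rangle\le\frac c4\alpha_t^2 .
\end{equation}
\begin{enumerate}
\item[(i)] If all $\nu_t\le c/(2K^2)$, then $\E\alpha_t^2\ge\prod_{s<t}(1+c\nu_s)$ for all $t$.
\item[(ii)] If $\sum_t\nu_t=\infty$, then $\Prob(\alpha_t\to\infty)\ge1-C\sum_t\nu_t^2$, where $C$ depends only on $c$ and $K$.
\end{enumerate}
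\end{lemma}

\begin{definition}[The data set $\mathcal D_m$]
There are $m$ clusters of ten examples and $n=2m$ binary features, so $N=10m$. Each cluster owns two features, which vanish outside it. On these two features, the cluster has one example $(1,0)$ with label $1$, one example $(0,1)$ with label $1$, and eight examples $(1,1)$ with label $0$. The set of examples on which feature $j$ equals one is $T_j$.
\end{definition}

We call the examples with label $1$ positive and the others negative. Each $T_j$ has one positive and eight negative examples. The labels satisfy $\mathbf y=2\cdot\one-\sum_j\one_{T_j}$, so $f^*=0$ and the correct coefficient of every feature is $-1$. Write
\[
\bF=x_0\one+\sum_{j=1}^{2m}x_j\one_{T_j},\qquad \bx=(x_1,\dots,x_{2m}),\qquad \alpha=1+\bar x,\qquad \bw=\bx-\bar x\one,
\]
where $\bar x$ is the mean of $\bx$. Up to an additive constant, the residual is
\begin{equation}\label{eq:residual}
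\tilde\br=\alpha\mathbf y+\bm\rho,\qquad \bm\rho=-\sum_jw_j\one_{T_j}.
\end{equation}
Let $\theta_B$ be the in-bag mean of $\tilde\br$. Let $\mathcal I(B)$ be the set of features $j$ for which the positive example is the only in-bag member of $T_j$. The following claim shows that these misleading features are the ones selected.

\begin{claim}\label{claim:select}
Suppose $\alpha>0$, $\|\bw\|_\infty\le0.03\alpha$, $|\theta_B-\alpha/5|\le0.005\alpha$, $b\ge1000$, and $\mathcal I(B)\ne\emptyset$. Then Algorithm \ref{alg:sgb} selects some $J\in\arg\min_{j\in\mathcal I(B)}x_j$ and increases $x_J$ by $\nu_t\beta$, where
\[
\beta=\frac b{b-1}(\alpha-w_J-\theta_B)\in[3\alpha/4,\alpha].
\]
\end{claim}

The coefficients therefore rise in turn. Each negative example belongs to two of the sets $T_j$ and each positive example to only one, so the predictions on the negatives rise faster.

\begin{theorem}\label{thm:stumps}
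Fix $p\in(0,1)$. There is $c_p>0$ such that, for all sufficiently large $m$, Algorithm \ref{alg:sgb} on $\mathcal D_m$ with the squared loss, regression stumps, and any tie-breaking rule has the following properties.
\begin{enumerate}
\item[(i)] For every constant shrinkage $\nu\in(0,0.01]$ and every $t$,
\[
\E f(\bF^t)\ge\tfrac2{25}\,e^{\nu t/N}.
\]
Moreover, with probability at least $1-te^{-c_pN}$, we have $f(\bF^s)\ge\frac2{25}e^{\nu s/N}$ for all $s\le t$.
\item[(ii)] For every schedule with $\sum_t\nu_t=\infty$, we have $\Prob(f(\bF^t)\to\infty)\ge1-C\sum_t\nu_t^2$, where $C$ depends only on $p$ and $m$.
\end{enumerate}
\end{theorem}
The proof does not involve $x_0$, so the theorem also holds for any constant initial predictor.

\subsection{Divergence results for classifiers}

The example above exploits the division by in-bag leaf sizes. Classifiers have no such division. For them we use the asymmetry between a subsample and its complement: for three independent Bernoulli$(p)$ variables,
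\begin{equation}\label{eq:skew}
\E\big[\max(z_1,z_2,z_3)+\min(z_1,z_2,z_3)\big]=2p+p(1-p)(1-2p).
\end{equation}
The last term vanishes in $(0,1]$ only at $1/2$ and $1$. At every other fraction it can be amplified.

\begin{theorem}\label{thm:classifiers}
For every $p\in(0,1)\setminus\{1/2\}$ there are a data set with even $N$, a finite family of classifiers with $f^*=0$ for the squared loss, and constants $c,C,\nu_*>0$ with the following properties under any tie-breaking rule.
\begin{enumerate}
\item[(i)] If all $\nu_t\le\nu_*$, then $\E f(\bF^t)\ge c\exp(c\sum_{s<t}\nu_s)$ for all $t$.
\item[(ii)] If $\sum_t\nu_t=\infty$, then $\Prob(f(\bF^t)\to\infty)\ge1-C\sum_t\nu_t^2$.
\end{enumerate}
\end{theorem}

Call $p\in(0,1]$ \emph{safe} for a type of base learner if Algorithm \ref{alg:sgb}, with uniform tie-breaking, satisfies $f(\bF^t)\to f^*$ with probability one in every instance. Here an instance is any even $N$, finite family of such learners, admissible loss, and schedule with $\sum_t\nu_t=\infty$ and $\sum_t\nu_t^2<\infty$.

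\begin{corollary}\label{cor:all}
The only safe fraction for regression stumps is $1$. The safe fractions for classifiers are exactly $1/2$ and $1$.
\end{corollary}

\section{Conclusion}

We determined the subsampling fractions at which the SGB algorithm minimizes the training loss on every data set. With regression stumps, every fraction below one can diverge. With classifiers, one half is the only exception, and zero-filling extends this exception to trees. The positive results assume an exact base fit, so they do not cover greedily grown deep trees. For constant shrinkage we proved divergence in expectation, and we leave almost sure divergence open. All of our results concern optimization and make no claim about the regularizing effect of subsampling.

\appendix

\section{Proofs of the convergence results}

\subsection*{Proof of Claim \ref{claim:ht}}
Since $\sum_{i\in B}\phi_{ji}^2=b$, the best coefficient of $\bm\phi_j$ is $\langle\br_B,\bm\phi_j\rangle/b$. It lowers the sum of squares by $\langle\br_B,\bm\phi_j\rangle^2/b$. Finally, $\bP_j\br_B=\langle\br_B,\bm\phi_j\rangle\bm\phi_j/N$. \qed

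\subsection*{Proof of Lemma \ref{lem:sampling}}
Parts (i) and (ii) are the cited results. For (iii), independent inclusion conditioned on $|B|=b$ is the uniform law. The conditioning event has probability at least $1/(N+1)$, because $b$ is a mode of the Binomial$(N,b/N)$ distribution. \qed

\subsection*{Proof of Lemma \ref{lem:pair} and Corollary \ref{cor:pair}}
Expanding squares with $\br=\br_B+\br_{B^c}$ gives
\begin{align*}
\langle\br,2\bP_J\br_B\rangle&=\|\bP_J\br\|^2+\|\bP_J\br_B\|^2-\|\bP_J\br_{B^c}\|^2,\\
\langle\br,2\bP_{J'}\br_{B^c}\rangle&=\|\bP_{J'}\br\|^2+\|\bP_{J'}\br_{B^c}\|^2-\|\bP_{J'}\br_B\|^2 .
\end{align*}
Add these identities and use $\|\bP_J\br_B\|\ge\|\bP_{J'}\br_B\|$ and $\|\bP_{J'}\br_{B^c}\|\ge\|\bP_J\br_{B^c}\|$. This proves the lemma.

For the corollary, fix the past. Let $\psi(B)$ be the mean of $\langle\br^t,\bh^t\rangle-\|\bP_{J_t}\br^t\|^2$ over the tie-breaking, given $B^t=B$. The lemma holds for all maximizers, so $\psi(B)+\psi(B^c)\ge0$. Since $B$ and $B^c$ have the same law, $\E\psi(B)\ge0$. \qed

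\subsection*{Proof of Theorem \ref{thm:descent}}
Smoothness gives
\[
f(\bF^{t+1})\le f(\bF^t)-\frac{\nu_t}N\langle\br^t,\bh^t\rangle+\frac{L\nu_t^2}{2N}\|\bh^t\|^2 .
\]
It also gives $0\le\ell_i(a-\ell_i'(a)/L)\le\ell_i(a)-\ell_i'(a)^2/(2L)$, so
\begin{equation}\label{eq:selfbound}
\|\br^t\|^2\le2LNf(\bF^t).
\end{equation}
Therefore $\E_t\|\bh^t\|^2\le4\E_t\|\br^t_{B^t}\|^2=2\|\br^t\|^2\le4LNf(\bF^t)$, and Corollary \ref{cor:pair} yields (\ref{eq:descent}).

Put $A_t=\prod_{s<t}(1+2L^2\nu_s^2)$ and $W_t=\frac{\nu_t}N\E_t\|\bP_{J_t}\br^t\|^2$. By (\ref{eq:descent}),
\begin{equation}\label{eq:super}
\frac{f(\bF^t)}{A_t}+\sum_{s<t}\frac{W_s}{A_{s+1}}
\end{equation}
is a nonnegative supermartingale. Taking its expectation at time $T$ and multiplying by $A_T$ gives (\ref{eq:stable}). \qed

\subsection*{Proof of Lemma \ref{lem:explore}}
In Scheme (B), the subsample contains every example with probability $2^{-N}$, and then $J$ maximizes $\|\bP_j\br\|$.

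In Scheme (A), fix any $j$. One of the sets $\{i:\phi_{ji}r_i\ge0\}$ and $\{i:\phi_{ji}r_i\le0\}$ contains a subset $B$ of size $N/2$. For that subset, $|\langle\br_B,\bm\phi_j\rangle|=\|\br_B\|_1$, which no classifier can exceed. Hence $j$ is selected with probability at least $2^{-N}/n$.

For the second inequality, $\max_j\|\bP_j\br\|^2\ge\br^\top(\frac1n\sum_j\bP_j)\br$, and the matrix $\frac1n\sum_j\bP_j$ is positive semidefinite with kernel $\mathcal L^\perp$. \qed

\subsection*{Proof of Theorem \ref{thm:convergence}}
(i) The supermartingale (\ref{eq:super}) converges with probability one, and $A_t$ has a finite limit. Thus, with probability one, $\sum_tW_t<\infty$ and $f(\bF^t)$ tends to a finite limit $f_\infty\ge f^*$. Fix such an outcome. By Lemma \ref{lem:explore} and $\sum_t\nu_t=\infty$, there is a subsequence along which $\bP\br^t\to\mathbf 0$. By (\ref{eq:selfbound}) we can refine it so that $\br^t\to\br^\infty\in\mathcal L^\perp$ and each $F_i^t$ converges in $[-\infty,\infty]$. All limits below are along this subsequence.

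If $F_i^t$ has a finite limit, then $(r_i^t-r_i^\infty)F_i^t\to0$. Suppose $F_i^t\to+\infty$. Since $\ell_i(F_i^t)$ is bounded, the convex function $\ell_i$ is nonincreasing. Since $\ell_i\ge0$, its derivative tends to zero at $+\infty$. Hence $r_i^t\ge0=r_i^\infty$, and $(r_i^t-r_i^\infty)F_i^t\ge0$ eventually. The case $F_i^t\to-\infty$ is symmetric. As $\bF^t\in\mathcal L$, we obtain
\[
\liminf\langle\br^t,\bF^t\rangle=\liminf\langle\br^t-\br^\infty,\bF^t\rangle\ge0 .
\]
For any $\bF\in\mathcal L$, convexity gives $Nf(\bF)\ge Nf(\bF^t)-\langle\br^t,\bF\rangle+\langle\br^t,\bF^t\rangle$. In the limit, $f(\bF)\ge f_\infty$. Thus $f_\infty=f^*$.

(ii) Here $L=1$ and $\|\bP\br^t\|^2=2N(f(\bF^t)-f^*)$. By (\ref{eq:descent}) and Lemma \ref{lem:explore},
\[
\E_tf(\bF^{t+1})-f^*\le(1-2\mu\nu+2\nu^2)\big(f(\bF^t)-f^*\big)+2\nu^2f^* .
\]
The first factor is at most $1-\mu\nu$. Iterating proves the bound. \qed

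\section{Proofs of the divergence results}

\subsection*{Proof of Lemma \ref{lem:ascent}}
(i) Let $Y_t=\alpha_t^2-\|\bd_t\|^2$ if $\|\bd_t\|<\alpha_t$, and let $Y_t=0$ otherwise. Suppose $Y_t>0$. Since $\nu_tK\le1/2$, we have $\alpha_{t+1}>0$, and so $Y_{t+1}\ge\alpha_{t+1}^2-\|\bd_{t+1}\|^2$. By (\ref{eq:cone}),
\[
\E_tY_{t+1}\ge Y_t+\nu_t\Big(2c-\frac c2-\nu_tK^2\Big)\alpha_t^2\ge(1+c\nu_t)Y_t .
\]
The inequality $\E_tY_{t+1}\ge(1+c\nu_t)Y_t$ is trivial when $Y_t=0$. Now use $Y_0=1$ and $\alpha_t^2\ge Y_t$.

(ii) We may assume that $\sum_t\nu_t^2<\infty$ and that all $\nu_t$ are below a small constant depending on $c$ and $K$. Otherwise the bound is vacuous for large $C$. Let $\zeta_t=\|\bd_t\|^2/\alpha_t^2$, and let $\tau$ be the first time with $\zeta_t>1$. For $t<\tau$ we have $\alpha_{t+1}\ge\alpha_t/2>0$, and Taylor expansion gives
\[
\zeta_{t+1}-\zeta_t=2\nu_t\Big(\frac{\langle\bd_t,\bv_t\rangle}{\alpha_t^2}-\zeta_t\frac{u_t}{\alpha_t}\Big)+O(K^2\nu_t^2)
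\]
with an absolute implied constant. This increment has size $O(K\nu_t)\le1/4$. When $\zeta_t\ge1/2$, its conditional mean is at most $-c\nu_t/2+O(K^2\nu_t^2)\le0$.

Let $M_t$ be the martingale part of $\zeta_{t\wedge\tau}$. If $\tau<\infty$, let $s$ be the last time before $\tau$ with $\zeta_s<1/2$. Then $\zeta_{s+1}<3/4$, and the drift is nonpositive from $s+1$ until $\tau$. Hence $M_\tau-M_{s+1}>1/4$. Doob's inequality gives
\[
\Prob(\tau<\infty)\le\Prob\Big(\sup_t|M_t|>\frac18\Big)\le C\sum_t\nu_t^2 .
\]
For $t<\tau$ we also have $\log\alpha_{t+1}-\log\alpha_t\ge\nu_tu_t/\alpha_t-K^2\nu_t^2$. The martingale $\sum_{s<t\wedge\tau}\nu_s(u_s-\E_su_s)/\alpha_s$ is bounded in $L^2$, so it converges. Since $\E_su_s/\alpha_s\ge c$ for $s<\tau$, we conclude that $\alpha_t\to\infty$ almost surely on $\{\tau=\infty\}$. \qed

\subsection*{Proof of Claim \ref{claim:select}}
Let $n_j=|B\cap T_j|\le9$ and $S_j=\sum_{i\in B\cap T_j}(\tilde r_i-\theta_B)$. If $n_j\ge1$, the least squares coefficient of $\one_{T_j}$ and the gain over the constant fit are, respectively,
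\[
\frac{S_j}{n_j(1-n_j/b)}\qquad\text{and}\qquad\frac{S_j^2}{n_j(1-n_j/b)} .
\]
If $n_j=0$, both are zero. Neither changes when a constant is added to the residual.

By (\ref{eq:residual}), $\tilde r_i-\theta_B$ lies in $[0.765\alpha,0.835\alpha]$ for positive examples and in $[-0.265\alpha,-0.135\alpha]$ for negative ones. So every $j\in\mathcal I(B)$ has gain greater than $0.58\alpha^2$. Any other $j$ with $n_j\ge1$ has between one and eight in-bag negatives. If $S_j\le0$, then $S_j^2/n_j\le8(0.265\alpha)^2$. If $S_j>0$, then $S_j^2/n_j\le(0.7\alpha)^2/2$. Since $1-n_j/b\ge0.991$, its gain is less than $0.57\alpha^2$ in both cases.

Within $\mathcal I(B)$ the gain is $\frac b{b-1}(\alpha-w_j-\theta_B)^2$, which is largest when $w_j$ is smallest. The formula and the bounds for $\beta$ follow. \qed

\subsection*{Proof of Theorem \ref{thm:stumps}}
Throughout, $m$ is sufficiently large, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

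\emph{Step 1: preliminary bounds.} Since $\sum_jw_j=0$, the vector $\bm\rho$ has mean zero on the positives and on the negatives. Thus $\tilde\br$ has mean $\alpha/5$, and the mean residuals of the two classes differ by $\alpha$. The variance between the classes gives
\begin{equation}\label{eq:lossalpha}
f(\bF)\ge\tfrac12\cdot\tfrac15\cdot\tfrac45\,\alpha^2=\tfrac2{25}\alpha^2 .
\end{equation}
A cluster with features $j,j'$ contributes $w_j^2+w_{j'}^2+8(w_j+w_{j'})^2$ to $\|\bm\rho\|^2$, so $\|\bm\rho\|^2\le17\|\bw\|^2$. If $\|\bw\|_\infty\le0.03\alpha$, the residuals lie in an interval of length $2\alpha$. The fitted coefficient $\beta$ is zero or a difference of two leaf means, so in that case $|\beta|\le2\alpha$ for every $B$.

Let $\omega=p(1-p)^8/2$. We have $\Prob(j\in\mathcal I(B))\ge\omega$, both for the uniform law and for independent inclusion with probability $b/N$. Under the latter, clusters are independent. A set $S$ of features meets at least $|S|/2$ clusters, so Lemma \ref{lem:sampling}(iii) gives
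\begin{equation}\label{eq:hit}
\Prob\big(\mathcal I(B)\cap S=\emptyset\big)\le(N+1)(1-\omega)^{|S|/2}.
\end{equation}

\emph{Step 2: the ascent conditions.} We verify (\ref{eq:cone}) with $\bd=\bw/0.03$, $c=1/(4m)$, and $K=70$. Here
\[
u=\frac\beta{2m},\qquad \bv=\frac\beta{0.03}\Big(\mathbf e_J-\frac{\one}{2m}\Big),\qquad \langle\bd,\bv\rangle=\frac{\beta w_J}{0.03^2}.
\]
Suppose $\|\bw\|\le0.03\alpha$. The bounds on $|u|$ and $\|\bv\|$ follow from $|\beta|\le2\alpha$. Let $Z$ be the number of in-bag positives, and let
\[
\mathcal E=\{|Z/b-1/5|\le0.004,\ \mathcal I(B)\ne\emptyset\}.
\]
By Lemma \ref{lem:sampling}(ii) and (\ref{eq:hit}), $\Prob(\mathcal E^c)\le e^{-\Omega(m)}$. We have $\theta_B=\alpha Z/b+\bar\rho_B$, where the in-bag mean of $\bm\rho$ satisfies $|\bar\rho_B|\le\|\bm\rho\|/\sqrt b\le0.001\alpha$. So Claim \ref{claim:select} applies on $\mathcal E$. It follows that $\E\beta\ge\alpha/2$, that is, $\E u\ge c\alpha$.

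On $\mathcal E$, the claim and the inequality $-w_J^2-\bar\rho_Bw_J\le\bar\rho_B^2/4$ give
\[
\frac{b-1}b\,\beta w_J\le\alpha\Big(1-\frac Zb\Big)\frac1{|\mathcal I(B)|}\sum_{j\in\mathcal I(B)}w_j+\frac{\bar\rho_B^2}4 .
\]
Permuting clusters, or swapping the two positives of a cluster, preserves the law of $B$, the value of $Z$, and the event $\mathcal E$. These symmetries act transitively on the features. Hence the expectation of the first term over $\mathcal E$ is a multiple of $\sum_jw_j=0$. By Lemma \ref{lem:sampling}(i), $\E\bar\rho_B^2\le17\|\bw\|^2/(bN)$. The event $\mathcal E^c$ contributes at most $\alpha^2e^{-\Omega(m)}$ to $\E[\beta w_J]$. Therefore $\E\langle\bd,\bv\rangle\le O(\alpha^2/m^2)\le c\alpha^2/4$.

Part (ii) now follows from Lemma \ref{lem:ascent}(ii) and (\ref{eq:lossalpha}). For $\nu\le1/(40000m)$, Lemma \ref{lem:ascent}(i) gives $\E\alpha_t^2\ge(1+\nu/(4m))^t\ge e^{\nu t/N}$. This is the expectation bound of part (i) for such $\nu$.

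\emph{Step 3: one epoch with constant $\nu\le0.01$.} Let $k=\lceil\omega m/4\rceil$, and let $\lambda_t$ be the $k$-th smallest entry of $\bx^t$. Call $\bx^t$ \emph{tight} if $\alpha_t\ge1$ and every entry is within $\nu\alpha_t$ of $\lambda_t$. Call round $s$ \emph{regular} if $|\theta_{B^s}-\alpha_s/5|\le0.005\alpha_s$ and some $j\in\mathcal I(B^s)$ has $x_j^s\le\lambda_s$.

Suppose $\bx^t$ is tight and rounds $t,\dots,s-1$ are regular, where $t\le s\le t+m$. We show by induction on $s$ that no entry has decreased in these rounds and that
\begin{equation}\label{eq:spread}
\max_jx_j^s\le\lambda_s+\nu\alpha_s,\qquad \lambda_s\le\lambda_t+\nu\alpha_t,\qquad \min_jx_j^s\ge\lambda_t-\nu\alpha_t .
\end{equation}
These bounds hold at $s=t$. They imply $\|\bw^s\|_\infty\le3\nu\alpha_s\le0.03\alpha_s$. If $s<t+m$ and round $s$ is regular, Claim \ref{claim:select} shows that an entry not exceeding $\lambda_s$ is raised by an amount in $[3\nu\alpha_s/4,\nu\alpha_s]$. Neither $\lambda$ nor $\alpha$ decreases, so the first and third bounds persist. At least $m\ge k$ entries are unchanged since time $t$, so $\lambda_{s+1}\le\max_jx_j^t$, which gives the second bound. This completes the induction. In each of these rounds,
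\begin{equation}\label{eq:growth}
\alpha_{s+1}\ge\Big(1+\frac{3\nu}{8m}\Big)\alpha_s .
\end{equation}
By Lemma \ref{lem:sampling}(ii) and (\ref{eq:hit}), each round of the epoch is regular with conditional probability at least $1-e^{-\Omega(m)}$ if the preceding ones were.

It remains to restore tightness. Let $X_s$ indicate that the first index attaining $\min_jx_j^s$ belongs to $\mathcal I(B^s)$. By symmetry of the features, the $X_s$ are independent Bernoulli variables with a common mean of at least $\omega$. Thus $\sum_{s=t}^{t+m-1}X_s\ge\omega m/2$ with probability at least $1-e^{-\Omega(m)}$.

Suppose this holds and all $m$ rounds are regular. At most $k-1$ entries of $\bx^t$ lie below $\lambda_t$, and each reaches $\lambda_t$ after at most two raises. If the minimum were still below $\lambda_t$ at time $t+m$, every round with $X_s=1$ would have raised an entry lying below $\lambda_t$. That would give $\sum_sX_s\le2(k-1)<\omega m/2$, a contradiction. Hence
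\[
\min_jx_j^{t+m}\ge\lambda_t\ge\lambda_{t+m}-\nu\alpha_{t+m},
\]
and with (\ref{eq:spread}) this shows that $\bx^{t+m}$ is tight.

\emph{Step 4: conclusion.} The vector $\bx^0$ is tight. By Step 3, an epoch that starts tight satisfies (\ref{eq:growth}) throughout and ends tight, with conditional probability at least $1-e^{-c_pN}$ for some $c_p>0$. So, with probability at least $(1-e^{-c_pN})^t\ge1-te^{-c_pN}$,
\[
\alpha_s^2\ge\Big(1+\frac{3\nu}{8m}\Big)^{2s}\ge e^{2\nu s/N}\qquad\text{for all }s\le t .
\]
With (\ref{eq:lossalpha}), this proves the probability bound in part (i). For $\nu>1/(40000m)$ we have $1-e^{-c_pN}\ge e^{-\nu/N}$, which proves the remaining case of the expectation bound. \qed

\subsection*{Proof of Theorem \ref{thm:classifiers}}
\emph{Step 1: construction.} Let $\sigma=\mathrm{sign}(1-2p)$ and $m=4R+2$, with $R$ chosen below. Arrange $m$ cells in a cycle. Each cell has three \emph{core} examples with label $1$. A classifier is specified by a shift $\gamma\in\mathbb Z_m$ and one marked example in each of the cells $\gamma+1,\dots,\gamma+3R$. In these cells it equals $\sigma$ on the marked example and $-\sigma$ on the other two. It equals $\sigma$ throughout the next $R$ cells and $-1$ throughout the last two. The number of classifiers is $n=m3^{3R}$, which is even.

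Let $\bV\in\{\pm1\}^{3m\times n}$ hold these values. Every column sums to $-6$. The group $\Gamma$ generated by rotations of the cycle and permutations within cells acts transitively on the core examples and on the classifiers. In particular all row sums are equal, so $\bV\one=-\frac{2n}m\one$.

For each $\mathbf a\in\{\pm1\}^n$ with zero sum, add $M$ \emph{auxiliary} examples with label $0$, on which classifier $j$ equals $a_j$. We take $M$ even, so $N$ is even. The coefficient vector $-\frac m{2n}\one$ fits every label, so $f^*=0$.

\emph{Step 2: choice of $R$.} Let $\bz\in\{0,1\}^{3m}$ indicate the in-bag core examples, let $\bm\xi=\bV^\top\bz$, and let
\[
\mathcal E=\Big\{\max_j\xi_j+\min_j\xi_j\ge3\Big\}.
\]
First let the $z_i$ be independent Bernoulli$(p)$ variables. For a fixed shift, the maximum plus the minimum of $\xi_j$ over all markings is a sum of $m$ independent terms in $[-6,6]$, one for each cell. By (\ref{eq:skew}), its mean is
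\[
3R\cdot2\sigma\big(p(1-p)(1-2p)-p\big)+R\cdot6\sigma p-12p=6Rp(1-p)|1-2p|-12p .
\]
By Hoeffding's inequality and a union bound, for large $R$ this sum is at least $3$ for all shifts with probability at least $1-me^{-\Omega(R)}$. Taking the shift that contains the overall minimum shows that $\mathcal E$ then holds. Fix $R$ so large that
\begin{equation}\label{eq:rare}
\Prob(\mathcal E^c)<\frac1{8(3m+2)} .
\end{equation}
From now on $m$ and $n$ are fixed and $M\to\infty$. The law of $\bz$ in Algorithm \ref{alg:sgb} is exchangeable and tends to the independent law. Thus (\ref{eq:rare}) holds for large $M$, and $\Prob(\bz=\one)\to p^{3m}>0$.

\emph{Step 3: coordinates.} For $\bF=\sum_jx_j\bm\phi_j$, put
\[
\bm\Pi=\mathbf I-\frac1n\one\one^\top,\qquad \alpha=1+\frac2m\langle\one,\bx\rangle,\qquad \bw=\bm\Pi\bx,\qquad \bd=\frac{2nb}{n-1}\bw .
\]
The core residual is $\alpha\one-\bV\bw$. Its mean is $\alpha$, so
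\begin{equation}\label{eq:lossalpha2}
f(\bF)\ge\frac{3m}{2N}\alpha^2 .
\end{equation}
Let $\mathbf a_i\in\{\pm1\}^n$ list the classifier values on example $i$, and let $\mathbf Q_B=\sum_{i\in B}\mathbf a_i\mathbf a_i^\top$. An auxiliary example has residual $-\langle\mathbf a_i,\bw\rangle$. Hence the vector of in-bag correlations $g_j=\langle\br_B,\bm\phi_j\rangle$ is $\bg=\alpha\bm\xi-\mathbf Q_B\bw$.

The mean of $\mathbf a_i\mathbf a_i^\top$ over the auxiliary examples is $\frac n{n-1}\bm\Pi$. Let $\delta_B=\|\mathbf Q_B/b-\frac n{n-1}\bm\Pi\|$. Then $\delta_B\le n+2$. The core examples form a vanishing fraction of the data, so $\E\delta_B\to0$ by Lemma \ref{lem:sampling}(i). We can write
\[
\bg=\alpha\bm\xi-\bd/2+\bm\eta,\qquad\|\bm\eta\|\le\delta_B\|\bd\| .
\]
By Claim \ref{claim:ht}, the algorithm selects $J\in\arg\max_j|g_j|$, and
\[
u=\frac2{mb}\,g_J,\qquad\bv=\frac{2n}{n-1}\,g_J\bm\Pi\mathbf e_J,\qquad\langle\bd,\bv\rangle=\frac{2n}{n-1}\,g_Jd_J .
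\]
Assume $\|\bd\|\le\alpha$ from now on. Then $\|\bg\|_\infty\le K_0\alpha$ with $K_0=3m+n+3$. So the first condition in (\ref{eq:cone}) holds with $K=4K_0$.

\emph{Step 4: growth along the ray.} If $\delta_B\le1/2$, then $\|\bg-\alpha\bm\xi\|_\infty\le\alpha$, and so $g_J\ge-(3m+1)\alpha$. If $\mathcal E$ also holds, then $\max_jg_j+\min_jg_j\ge\alpha$, and so $g_J=\max_jg_j\ge\alpha/2$. By (\ref{eq:rare}), for large $M$,
\[
\E g_J\ge\alpha\Big(\frac12-(3m+2)\Prob(\mathcal E^c)-(K_0+1)\Prob(\delta_B>1/2)\Big)\ge\frac\alpha4 .
\]
This is the second condition in (\ref{eq:cone}) with $c=1/(2mb)$.

\emph{Step 5: stability of the ray.} Let $\Phi(\cdot)=\frac12\|\cdot\|_\infty^2$. We have
\[
\Phi(\bg+\bd/2)\ge\tfrac12(g_J+d_J/2)^2\ge\Phi(\bg)+\tfrac12g_Jd_J .
\]
The function $\Phi$ is $K_0\alpha$-Lipschitz on the $\ell_\infty$ ball of radius $K_0\alpha$. Removing $\bm\eta$ from both arguments therefore gives
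\begin{equation}\label{eq:restore}
\tfrac12g_Jd_J\le\Phi(\alpha\bm\xi)-\Phi(\alpha\bm\xi-\bd/2)+2K_0\alpha\delta_B\|\bd\| .
\end{equation}
The function $\bd\mapsto\E[\Phi(\alpha\bm\xi-\bd/2);\,\bz\ne\one]$ is convex and invariant under $\Gamma$. The action is transitive and $\sum_jd_j=0$, so the orbit of $\bd$ has average $\mathbf 0$. By Jensen's inequality, this function is at least as large at $\bd$ as at $\mathbf 0$. Thus the difference of the first two terms in (\ref{eq:restore}) has nonpositive expectation over $\{\bz\ne\one\}$.

On $\{\bz=\one\}$ we have $\bm\xi=-6\cdot\one$, and the same difference is at most $-3\alpha\max_jd_j\le-\frac3{2n}\alpha\|\bd\|$. Hence
\[
\tfrac12\E[g_Jd_J]\le\alpha\|\bd\|\Big(2K_0\E\delta_B-\frac3{2n}\Prob(\bz=\one)\Big)\le0
\]
for large $M$. This is the third condition in (\ref{eq:cone}). None of the requirements on $M$ depends on $(\alpha,\bd)$. Fix such an $M$. Lemma \ref{lem:ascent} and (\ref{eq:lossalpha2}) then prove both parts, after renaming constants. \qed

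\subsection*{Proof of Corollary \ref{cor:all}}
Take $\nu_t=a/(t+1)$ with $a>0$ sufficiently small. Theorems \ref{thm:stumps}(ii) and \ref{thm:classifiers}(ii) show that every fraction not listed is unsafe. Theorem \ref{thm:convergence}(i) shows that $1/2$ is safe for classifiers. For $p=1$ we have $\langle\br,\bh\rangle=\max_j\|\bP_j\br\|^2$ and $\|\bh\|\le\|\br\|$. Hence (\ref{eq:descent}) and the conclusion of Lemma \ref{lem:explore} hold, and the proof of Theorem \ref{thm:convergence}(i) applies unchanged. \qed

\end{document}
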